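\documentclass[aip,jmp,amsmath,amssymb,preprint]{revtex4-1}
\usepackage{bm,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\q}{\bm{q}}
\newcommand{\p}{\bm{p}}
\newcommand{\z}{\bm{z}}
\newcommand{\F}{\bm{F}}
\newcommand{\R}{\bm{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The price of variable length trajectories in hybrid Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hybrid Monte Carlo (HMC) moves to the far end of the trajectory it has computed, unless integration error forces a rejection. Variants that let a trajectory determine its own length, such as variable length trajectory compressible HMC and the No-U-Turn Sampler, discard computed steps even when there is no integration error. This article shows that the loss is forced by detailed balance and determines its size. A sampler that discards nothing can use a trajectory dependent number of steps, but its mean number of steps is the same for every target. A sampler whose typical trajectory length adapts over a wide range must, on some reversible system, discard asymptotically half of its steps. We find the optimal exponent in the trade-off between the two extremes and give an algorithm attaining it. For an arbitrary sampler with at most $K$ steps, discarding $W$ steps per iteration lets the mean length vary by at most $W(\log K)^{1+o(1)}$, and the power of the logarithm is optimal. The constant one half reappears on smooth log-concave targets, for every sampler based on pointwise evaluations of the potential.
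\end{abstract}

\maketitle

\section{Introduction}

The cost of sampling a distribution $\rho(\q)\propto\exp(-U(\q))$ by hybrid Monte Carlo~\cite{duane} (HMC) is the number of integration steps it computes. In HMC and its compressible generalization~\cite{fang} (CHMC), this number is chosen before the trajectory is simulated and the last state is proposed. When the integrator is accurate, almost every computed step therefore contributes to the move.

A good number of steps is rarely known in advance, and several algorithms read it off the trajectory. Nishimura and Dunson~\cite{vlt} observe that CHMC relies on the number of steps being independent of the trajectory, and they remove this restriction for a general class of termination criteria. Their algorithm, variable length trajectory CHMC (VLT-CHMC), restores detailed balance by integrating beyond both ends of a trajectory and by rejecting some moves. The No-U-Turn Sampler~\cite{nuts} (NUTS), the apogee to apogee path sampler~\cite{aaps} and Gibbs self-tuning~\cite{gist} use other devices to the same end. All of them compute steps that do not lie between the initial and the final state, and they do so even for the exact Hamiltonian flow.

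This article asks whether such steps are necessary, and how many are needed. The answer has three parts.
\begin{enumerate}
\item With no discarded steps, the length can depend on the trajectory, but its mean cannot depend on the target (Theorem~\ref{thm:zero}).
\item Adapting the typical length over a wide range costs half of the computed steps in the worst case, and half is enough (Theorems~\ref{thm:half} and~\ref{thm:algo}).
\item For any sampler with at most $K$ steps, each discarded step buys at most about $\log K$ steps of adaptation (Theorem~\ref{thm:general}).
\end{enumerate}
These statements concern samplers that, like VLT-CHMC, are valid for every reversible map. Theorem~\ref{thm:plateau} is a counterpart that only requires validity on one family of log-concave targets.

The overhead of NUTS is well known and has motivated both tuning during warm-up~\cite{chees} and the recycling of intermediate states.~\cite{recycle} The theory of these samplers has concentrated on their validity and convergence,~\cite{durmus,bro,gruffaz} and we know of no lower bound on the overhead. The closest result on sampling is due to Neklyudov and Welling.~\cite{orbital} They show that a kernel which either advances one step along an orbit or stays put must carry a constant probability flux. The closest mathematical result comes from coding theory. Sch\"utzenberger~\cite{schutz} proved that the average length of a finite maximal bifix code is the same integer for all positive Bernoulli sources, and Ref.~\onlinecite{berstel} (Corollary 4.3.8) covers stationary sources. Theorem~\ref{thm:zero} is a randomized form of this fact. Theorems~\ref{thm:half} and~\ref{thm:general} can be read as quantitative versions of it.

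Section~\ref{sec:review} describes the class of samplers and gives an example that discards nothing. Section~\ref{sec:price} treats the case without discarded steps first and then the general case. Section~\ref{sec:plateau} turns to log-concave targets. The longer proofs are in the appendices.

\section{Review of trajectory based samplers}
\label{sec:review}

\subsection{Basic theory}

A \textit{system} consists of a bijection $\F$, an involution $\R$ with $\F^{-1}=\R\circ\F\circ\R$, a positive probability density $\rho$ preserved by $\R$, and a \textit{record} $x(\z)$ for each state. The record is whatever the sampler may read off a state, for instance $(\q,\p,U,\nabla U)$. Records lie in a fixed measurable space with an involution $x\mapsto\bar x$, and $x(\R\z)=\overline{x(\z)}$. An initial state $\z_0$ determines the sequences
\[
\z_i=\F^i(\z_0),\qquad x_i=x(\z_i),\qquad w_i=\rho(\z_i)\,|\bm D\F^i(\z_0)|,\qquad i\in\mathbb Z .
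\]
We call a system \textit{conservative} if $\F$ preserves $\rho$, as the exact Hamiltonian flow does. The weights $w_i$ are then all equal, and $(x_i)$ is stationary when $\z_0\sim\rho$. Every periodic sequence of records comes from a conservative system, namely a particle going around a discrete circle in either direction. We call such a system a \textit{cycle}.

A \textit{sampler} starts at an index $i$ and maintains an interval of computed indices, initially $\{i\}$. At each stage it either takes a \textit{step}, extending the interval by one index at one end, or stops and returns an index $j$ of the interval. The decision may use random numbers as well as the records and weight ratios on the current interval, indexed relative to $i$. The sampler must stop almost surely on every sequence. Since $\z_0$ and $\R\z_0$ have the same law, we may assume that the sampler is symmetric under reversal of the sequence. An algorithm that only integrates forward thus picks its direction by a fair coin. We do not distinguish between returning $\z_j$ and $\R\z_j$.

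Let $P(i,j)$ be the probability of returning $j$ from $i$. The sampler is \textit{exact} if
\begin{equation}
\label{eq:db}
w_iP(i,j)=w_jP(j,i)
\end{equation}
for every sequence of records and positive weights. The algorithms in Refs.~\onlinecite{fang,vlt,nuts,aaps,gist} are exact in this sense, because their balance equations never use the way in which the sequence was generated.

Let $N$ be the number of steps taken. We say that $|j-i|$ steps are \textit{kept} and $N-|j-i|$ are \textit{discarded}. Expectations on a system are taken with $\z_0\sim\rho$, and the sampler \textit{keeps a fraction $\eta$} if $\E|j-i|\ge\eta\,\E N$. On a conservative system CHMC keeps all of its steps, so nothing discarded there can be blamed on integration error.

\subsection{Example: a stopping rule that needs no correction}
\label{sec:example}

Say that a step $\z_{i-1}\to\z_i$ crosses an apogee~\cite{aaps} if $\p_{i-1}\cdot\nabla U(\q_{i-1})>0>\p_i\cdot\nabla U(\q_i)$. This property is unchanged when the step is reversed, and two consecutive steps cannot both have it. Take $N=1$ if the first step crosses an apogee, $N=3$ if the second does, and $N=2$ otherwise. Writing $a$ for a crossing and $b$ for any other step, the possible trajectories are
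\[
a,\qquad bab,\qquad bb .
\]
These words are palindromes, so the reversed trajectory stops exactly at $\R\z_0$. Hence $\R\circ\F^N$ is an involution and the usual CHMC test is exact, although $N$ depends on the trajectory. The three words form a bifix code: none is a prefix or a suffix of another.

The rule nevertheless fails to adapt. If a step of a conservative system crosses an apogee with probability $\alpha$, then $\E N=\alpha+3\alpha+2(1-2\alpha)=2$, whatever the value of $\alpha$.

\section{The price of a variable length}
\label{sec:price}

\subsection{Special case: no discarded steps}

Set all weights equal to one, and let \textit{edge} $k$ join the indices $k$ and $k+1$. Define
\[
A_k^+=\sum_{i\le k}{\Pr}_i(k+1\text{ is computed}),\qquad
A_k^-=\sum_{i>k}{\Pr}_i(k\text{ is computed}),\qquad
J_k=\sum_{i\le k<j}P(i,j).
\]
We think of $A_k^\pm$ as the traffic entering the edge from either side. The following lemma says that each side commits its traffic without seeing the other, while only the part on which they agree can be kept.

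\begin{lemma}
\label{lem:traffic}
For an exact sampler, $A_k^+$ is a function of $(x_i)_{i\le k}$, $A_k^-$ is a function of $(x_i)_{i>k}$, and $J_k\le\min(A_k^+,A_k^-)$. On a conservative system,
\begin{equation}
\label{eq:transport}
\E N=\E(A_0^++A_0^-),\qquad \E|j-i|=2\,\E J_0 .
\end{equation}
In particular, if $\E N<\infty$, the mean number of discarded steps is at least $\E|A_0^+-A_0^-|$.
\end{lemma}

\begin{proof}
A run from $i\le k$ decides to compute $k+1$ before it has seen any record beyond $k$, and it must do so in order to return $j>k$. This gives the claims about $A_k^+$. By \eqref{eq:db}, $J_k$ also equals $\sum_{j\le k<i}P(i,j)$, which gives those about $A_k^-$. To obtain \eqref{eq:transport}, write $N$ and $|j-i|$ as sums over edges, and use stationarity to shift each edge to the origin.
\end{proof}

\begin{theorem}
\label{thm:zero}
If an exact sampler never discards a step when the weights are equal, then there is a constant $D\in[0,\infty]$ such that $\E N=D$ on every conservative system.
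\end{theorem}

\begin{proof}
Without discarded steps, $A_0^+=J_0=A_0^-$ on every sequence. The left half of any sequence can be joined to the right half of any other, so both functions equal one constant $D/2$.
\end{proof}

The theorem covers CHMC with any valid stopping rule, and integration error changes it little. Suppose that the rule reads only the records and takes at most $K$ steps. On an arbitrary system, the change of variables behind \eqref{eq:transport} multiplies the $i$-th term of $A_0^\pm$ by $w_i/w_0$. Therefore $|\E N-D|\le D\;\E\max_{|i|\le K}|w_i/w_0-1|$.

\subsection{Samplers that can stop early}

\subsubsection{Theory: half of the steps must be discarded}

An adaptive sampler should stop early on some trajectories and continue for a long time on others. We call a sampler \textit{interruptible at scale $m$}, for an integer $m$, if one of the following holds for equal weights:
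\begin{enumerate}
\item[(a)] some word of $m$ records is never contained in the computed interval;
\item[(b)] there is a $K$ such that $N\le K$ always, and $\E N\le m^2/K$ on some conservative system.
\end{enumerate}
VLT-CHMC satisfies (a). Apart from two end states, the interval it computes is a union of two stretches on which its termination criterion is not met. Five copies of any word that meets the criterion therefore never occur. NUTS with at most $K$ steps satisfies (b) with $m=O(\sqrt K)$, since on a stiff oscillator it stops after a few steps.

\begin{theorem}
\label{thm:half}
Let $0\le\beta\le1$. Suppose that an exact sampler is interruptible at scale $m$ and keeps a fraction $2^{-\beta}$ on every cycle. Then on every conservative system and for all integers $n\ge m$,
\begin{equation}
\label{eq:tail}
\E\min(N,n)\le 80\,m^{1-\beta}n^{\beta}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:half}. The bound gives $\Pr(N\ge n)\le80\,(m/n)^{1-\beta}$. Thus a sampler that always keeps a fixed fraction above one half has a typical length of order $m$, whatever the target. Conversely, suppose that $\Pr(N\ge n)\ge1/2$ on some conservative system, with $n>m$. Then $(n/m)^{1-\beta}\le160$ for every $\beta$ to which the theorem applies, so that
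\begin{equation}
\label{eq:half}
\inf_{\text{cycles}}\frac{\E|j-i|}{\E N}\;\le\;\frac12\cdot2^{\log160/\log(n/m)} .
\end{equation}
The right side tends to $1/2$ as the range of adaptation $n/m$ grows.

\subsubsection{Algorithm: reflection between marks}

We now show that the trade-off in Theorem~\ref{thm:half} is attained. Choose a function $\lambda(x)=\lambda(\bar x)\le1$ with $\inf\lambda>0$. Each index is \textit{marked} independently with probability $\lambda(x_i)$, and its mark is revealed when the index is computed. Stopping at a mark is a randomized version of the criterion of Ref.~\onlinecite{vlt}, which stops when a running sum along the trajectory exceeds a threshold. For $0\le\beta\le1$, put $S(1)=1$ and
\[
S(v)=\tfrac12\left[v^{1+\beta}-2(v-1)^{1+\beta}+(v-2)^{1+\beta}\right],\qquad v\ge2 .
\]
This sequence is nonnegative and nonincreasing, because $S(2)\le1$ and the second derivative of $v^{1+\beta}$ has both properties. For $\beta=1$ it is identically one.

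\begin{algo}[Reflection between marks]
\label{alg}
Starting from the index $i$:
\begin{enumerate}
\item Choose a direction by a fair coin and draw $T\in\{1,2,\dots,\infty\}$ with $\Pr(T\ge v)=S(v)$.
\item Integrate in that direction until $T$ steps have been taken or a step lands on a mark. If $T$ steps have been taken, propose the last index.
\item Otherwise, integrate from $i$ in the opposite direction up to the nearest mark, taking no step if $i$ is marked. If $a<b$ are the two marks, propose $a+b-i$.
\item Accept the proposed index $j$ with probability $\min(1,w_j/w_i)$, and otherwise return $i$.
\end{enumerate}
\end{algo}

The reflection in Step~3 is borrowed from Neal's overrelaxed slice sampler.~\cite{slice}

\subsubsection{Theoretical efficiency: the bound is attained}

\begin{theorem}
\label{thm:algo}
Algorithm~\ref{alg} is exact and keeps a fraction $2^{-\beta}$ on every conservative system. If $\lambda=1$ for some record, it is interruptible at scale $3$. On a conservative system whose records satisfy $\lambda\le1/(2n)$, it has $\E\min(N,n)\ge n^\beta/4$, and for $\beta=1$ it has $\Pr(N\ge n)\ge1/2$.
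\end{theorem}

The proof is in Appendix~\ref{app:algo}. The exponent in \eqref{eq:tail} is thus optimal for every $\beta$, and the constant $1/2$ in \eqref{eq:half} cannot be lowered.

\subsection{General samplers}

Theorem~\ref{thm:half} relies on a stretch of records across which no information passes. Without one, a sampler could use distant records to coordinate the traffic on the two sides of an edge. The next result limits what any such strategy can achieve.

\begin{theorem}
\label{thm:general}
There is an absolute constant $C$ with the following property. Suppose that an exact sampler takes at most $K\ge16$ steps, and discards on average at most $W$ steps on every cycle. Then its values of $\E N$ on any two conservative systems differ by at most
\[
C\,W\log K\,(\log\log K)^{5/2}.
\]
Conversely, for $2\le W\le K$ there is such a sampler for which two of these values differ by at least $W\log(K/W)$.
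\end{theorem}

The proof, given in Appendix~\ref{app:general}, interleaves the two systems on all length scales at once. We do not know whether some power of $\log\log K$ is necessary.

The bounds of this section are worst case bounds, and a sampler may discard far less on a particular target. They also concern the adaptation of the integration time. They do not force any loss when a \textit{fixed} time is covered by a variable step size integrator, as in the first application of Ref.~\onlinecite{vlt}, since that map is not conservative.

\section{Example: log-concave targets of unknown width}
\label{sec:plateau}

The cycles used above need not come from a smooth potential. The same mechanism operates on ordinary targets if distance is counted instead of steps. Let $V$ be smooth and convex on $[0,\infty)$, positive away from $0$, and vanishing to infinite order at $0$. Consider
\[
U_L(\q)=V\big(\operatorname{dist}(q_1,[0,L])\big)+U'(q_2,\dots,q_d),
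\]
where $U'$ is smooth and convex with $\int e^{-U'}=1$. Then $\int e^{-U_L}=L+\kappa$, where $\kappa=2\int_0^\infty e^{-V}$.

We now allow any Markov transition that visits finitely many successively chosen points, beginning with $\q$, and returns one of them as $\q^*$. It learns about the potential only through its value and derivatives at these points. We assume that it commutes with translations in $q_1$ and preserves $e^{-U_L}$ for every $L$. This includes the leapfrog implementations of NUTS and of VLT-CHMC with a translation invariant criterion, at any step size.

In stationarity, let $c(L)$ be the mean length of the part of $[0,L]$ between the smallest and largest first coordinates visited. Let $k(L)$ be the mean length of the part between $q_1$ and $q_1^*$. These are the distances \textit{covered} and \textit{kept}, and we assume $c(L)>0$. Let
\[
\gamma(L)=\inf_f\frac{\E\,(f(\q^*)-f(\q))^2}{2\operatorname{Var}f}
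\]
be the spectral gap. Put $L_j=2^j\kappa$, and let $\bar\eta_n$ be the geometric mean of $k(L_j)/c(L_j)$ over $1\le j\le n$.

\begin{theorem}
\label{thm:plateau}
For every $L$,
\begin{equation}
\label{eq:doubling}
(2L+\kappa)\,k(2L)\le2(L+\kappa)\,c(L).
\end{equation}
Moreover:
\begin{enumerate}
\item[(i)] if $\inf_j\gamma(L_j)>0$, then $\limsup\bar\eta_n\le1/2$;
\item[(ii)] if the transition is reversible and $\gamma(L_j)/c(L_j)\ge\theta/L_j$ for some $\theta>0$ and all $j\ge0$, then $\limsup\bar\eta_n\le e^{-\theta/308}$.
\end{enumerate}
\end{theorem}

For large $L$, inequality \eqref{eq:doubling} says that a sampler cannot move farther on a target of width $2L$ than it looks on a target of width $L$. Part (ii) measures the gap per unit of distance covered, for which $1/L$ is the best possible order by \eqref{eq:gap} below. A sampler that is within a constant factor of optimal at all widths must therefore lose a constant fraction of the distance it covers.

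\begin{proof}
For $0<s<L$, let
\[
\alpha^+(s)=\int_{q_1<s}e^{-U_L(\q)}\,{\Pr}_{\q}(\text{a point with first coordinate}\ge s\text{ is visited})\,{\rm d}\q .
\]
This depends only on the potential in $\{q_1<s\}$, and hence not on $L$. Define $\alpha^-(s)$ in the same way from the right, at distance $s$ from the right end of $[0,L]$. By translation invariance it does not depend on $L$ either. Fubini's theorem gives $(L+\kappa)c(L)=\int_0^L(\alpha^++\alpha^-)$.

For the potential $U_{2L}$, invariance implies that the same unnormalized mass $J(s)$ crosses the hyperplane $q_1=s$ in each direction. For almost every $s<L$ we have $J(s)\le\alpha^+(s)$ and $J(2L-s)\le\alpha^-(s)$. Since $(2L+\kappa)k(2L)=2\int_0^{2L}J$, this proves \eqref{eq:doubling}.

Multiplying \eqref{eq:doubling} over $L_0,\dots,L_{n-1}$ and using $c(L_0)\le L_0$, we obtain
\begin{equation}
\label{eq:product}
\bar\eta_n^{\,n}\le\frac{2^n(L_0+\kappa)\,c(L_0)}{(L_n+\kappa)\,c(L_n)}\le\frac{2\kappa}{c(L_n)} .
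\end{equation}
Let $f$ be the projection of $q_1$ onto $[0,L]$. Then $\operatorname{Var}f\ge L^2/12$ and $\E(f(\q^*)-f(\q))^2\le L\,k(L)$, so
\begin{equation}
\label{eq:gap}
c(L)\ge k(L)\ge L\,\gamma(L)/6 .
\end{equation}
Together with \eqref{eq:product} this proves (i). Part (ii) is proved in Appendix~\ref{app:plateau}.
\end{proof}

\appendix

\section{Derivation of the trade-off}
\label{app:half}

We prove Theorem~\ref{thm:half}. Put $\eta=2^{-\beta}$, and let $X_1,X_2,\dots$ be the stationary records of the system in \eqref{eq:tail}. In case (a), let $\bm u$ be the word that is never computed. In case (b), let $\bm u$ consist of $2K$ consecutive records of the system named in (b), drawn in stationarity and independently of $X$.

Consider the random cycle with period $\bm u\,X_1\cdots X_{n-1}$. Call the edges within a copy of $\bm u$ \textit{inner}, and number the other edges of a period by $r=0,\dots,n-1$. We need three facts.

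\textit{First}, a run that computes edge $r$ cannot also compute an index beyond either neighboring copy of $\bm u$. In case (a) its interval would contain $\bm u$, and in case (b) it would take more than $K$ steps. By Lemma~\ref{lem:traffic}, $A_r^+$ is therefore a function of $\bm u\,X_1\cdots X_r$, and $A_r^-$ is a function of $X_{r+1}\cdots X_{n-1}\,\bm u$. By stationarity,
\[
\E A_r^+=a^+(r),\qquad \E A_r^-=a^-(n-1-r)
\]
for functions $a^\pm$ that do not depend on $n$.

\textit{Second}, $a^\pm(r)\le r+m$. Indeed, the runs starting at $X_1,\dots,X_r$ contribute at most $r$ to $A_r^+$. All other contributing runs compute edge $0$, so $a^+(r)\le r+a^+(0)$. In case (a) those runs start within $\bm u$, so $a^+(0)\le m$. In case (b), $a^+(0)$ is the mean of $A_0^+$ on the system named there, which is at most $\min(K,m^2/K)\le m$. The argument for $a^-$ is the same.

\textit{Third}, the expected sum of $2J$ over the inner edges of a period is at most $2m^2$. In case (a), a move across an inner edge starts or ends within that copy of $\bm u$. As $P$ is symmetric and stochastic, $J\le m$ on each of the $m-1$ inner edges. In case (b), use $J\le A^+$ on the last $K$ inner edges and $J\le A^-$ on the others. These traffic terms depend only on $\bm u$, so the expected sum is at most $2K\,\E N\le2m^2$, with $\E N$ taken on the system named in (b).

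Now put $B(n)=\sum_{r<n}\big(a^+(r)+a^-(r)\big)$, and consider the cycle with $2n$ numbered edges. The expected number of steps, summed over the starting points of one period, is at least $B(2n)$. To bound the kept steps, use $J\le A^+$ on the first $n$ numbered edges and $J\le A^-$ on the last $n$. Every realization of the cycle keeps a fraction $\eta$, so
\[
\eta\,B(2n)\le2B(n)+2m^2 .
\]
It follows that $B(2n)+2m^2\le(2/\eta)\big(B(n)+2m^2\big)$. The second fact gives $B(m)\le3m^2$, and hence
\begin{equation}
\label{eq:B}
B(M)\le5m^2\,(M/m)^{1+\beta}\qquad\text{for } M=m,2m,4m,\dots
\end{equation}

Given $n\ge m$, choose such an $M$ with $4n\le M<8n$, and consider the cycle with $M$ numbered edges. A run starting at $X_i$ with $n\le i\le M-n$ takes its first $n$ steps exactly as on the original system, and only on numbered edges. There are at least $M/2$ such starting points, so $B(M)\ge\frac M2\,\E\min(N,n)$. By \eqref{eq:B},
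\[
\E\min(N,n)\le10\,m\,(M/m)^\beta\le80\,m^{1-\beta}n^\beta .
\]

\section{Justification of the reflection algorithm}
\label{app:algo}

We prove Theorem~\ref{thm:algo}. Condition on the marks of all indices. Their law does not depend on the starting index, and almost surely they occur infinitely often in both directions. Every run stays within a \textit{block}, by which we mean an interval between consecutive marks, ends included. Label one block $0,\dots,L$.

Within this block, Step~2 proposes $j$ from $i$ with probability $\frac12\Pr(T=|i-j|)$. Step~3 proposes $L-i$ with probability
\[
\tfrac12S(L-i+1)\,\bm 1\{i<L\}+\tfrac12S(i+1)\,\bm 1\{i>0\},
\]
which is unchanged under $i\mapsto L-i$. The proposal is thus symmetric, and Step~4 gives \eqref{eq:db}. No mark is ever interior to the computed interval. Any word of three records whose middle record has $\lambda=1$ therefore satisfies (a).

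Now let the weights be equal, and let $0\le r<L$. Edge $r$ is entered from the left by runs that head right from $0\le i\le r$ with $T\ge r+1-i$, and by runs that head left from $1\le i\le r$ and reach Step~3. Hence
\[
A_r^+=\tfrac12\sum_{v=1}^{r+1}S(v)+\tfrac12\sum_{v=2}^{r+1}S(v)=\tfrac12\left[(r+1)^{1+\beta}-r^{1+\beta}\right].
\]
With the mirror formula for $A_r^-$, this gives $\sum_r(A_r^++A_r^-)=L^{1+\beta}$.

If $r\le(L-1)/2$, every run counted in $A_r^+$ ends to the right of $r$. This is clear for Step~2, and Step~3 returns $L-i\ge L-r\ge r+1$. Thus $J_r=A_r^+$ on the first $\lceil L/2\rceil$ edges, and likewise $J_r=A_r^-$ on the others. By convexity,
\[
\sum_r2J_r=\lceil L/2\rceil^{1+\beta}+\lfloor L/2\rfloor^{1+\beta}\ge2^{-\beta}L^{1+\beta}.
\]
On a conservative system the marked sequence is stationary, so a nonnegative edge variable has the same expectation as its average over the block. By \eqref{eq:transport}, the algorithm keeps a fraction $2^{-\beta}$.

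Finally, let $\lambda\le1/(2n)$. With probability at least $1/2$, independently of $T$, the first $n$ indices in the chosen direction are unmarked. Therefore
\[
\E\min(N,n)\ge\tfrac12\sum_{v\le n}S(v)=\tfrac14\left[1+n^{1+\beta}-(n-1)^{1+\beta}\right]\ge\tfrac14n^\beta .
\]
For $\beta=1$ we have $T=\infty$, and so $N\ge n$ on the same event.

\section{Derivation of the general bound}
\label{app:general}

Theorem~\ref{thm:general} rests on a lemma which says that a function of the past and a function of the future cannot agree closely on all sequences unless they are nearly constant. The idea of generating a hard sequence by a process on a binary tree is taken from Qiao and Valiant,~\cite{qiao} who use it to bound the error of predicting a window average. Here the two functions are arbitrary, which calls for a different process and argument.

\begin{lemma}
\label{lem:tree}
For all large $n$ there is a family of $O(n\log^{5/2}n)$ distributions $\mu_t$ on $\{-,+\}^{2^n}$ with the following property. Cut the $2^n$ positions anywhere, and let $f$ be a real function of the labels to the left of the cut and $g$ a real function of those to the right. Then
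\[
|f(+\cdots+)-f(-\cdots-)|\le8\sum_t\E_{\mu_t}|f-g| ,
\]
and the same bound holds for $|g(+\cdots+)-g(-\cdots-)|$.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:general}}

Let $n$ be the least integer for which the lemma holds and $2^n\ge4K$. Draw words $X$ and $Y$ of length $2^n$ from the two systems. A labeling defines a cycle whose $i$-th record is $X_i$ if the $i$-th label is $+$, and $Y_i$ otherwise. By Lemma~\ref{lem:traffic}, each of these cycles satisfies $\sum_k|A_k^+-A_k^-|\le2^nW$.

At least $2^{n-1}$ edges satisfy $K\le k\le2^n-K$. For such an edge and fixed $X,Y$, the traffic $A_k^+$ depends only on the $K$ labels to its left, and $A_k^-$ only on the $K$ labels to its right. Apply Lemma~\ref{lem:tree} with $f=A_k^+$ and $g=A_k^-$, sum over these edges, and average over $X$ and $Y$. The values of $\E A_0^+$ on the two systems then differ by $O(Wn\log^{5/2}n)$, and so do those of $\E A_0^-$. The first claim follows from \eqref{eq:transport}.

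For the converse, modify Algorithm~\ref{alg} as follows. Let $\lambda$ take the values $0$ and $1$. Take $S(v)=\min(1,W/v)$ for $v\le K$ and $S(v)=0$ beyond, and let Step~3 simply return $i$. The proposal is still symmetric. If the first mark lies $r$ steps ahead, the mean number of discarded steps is $rS(r+1)\le W$. When every index is marked, $N=1$. When none is,
\[
\E N=\sum_{v\le K}S(v)\ge\int_1^{K+1}\min(1,W/v)\,{\rm d}v\ge1+W\log(K/W).
\]

\subsection{Proof of Lemma~\ref{lem:tree}}

\textit{The distributions.} Set
\[
Q_1=4\log(n+4)+3,\qquad Q_0=\lceil3\log_2n\rceil(2Q_1+1),\qquad \epsilon=(6Q_0\log n)^{-1/2}\le\tfrac12 ,
\]
and let $v(y)=2+(n-|y|)_+$. Regard the positions as the leaves of a binary tree of depth $n$. The root has a value $t\in[-n,n]$, and each child of a node with value $y$ receives the value
\begin{equation}
\label{eq:child}
(1+1/n)\,y+\epsilon\sqrt{v(y)}\;\xi .
\end{equation}
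The variables $\xi$ are independent, with density proportional to $(1-\xi^2)^4$ on $[-1,1]$. Let $\mu_t$ be the law of the signs of the leaves.

Call a value \textit{frozen} if $|y|\ge n$. Since $\epsilon\sqrt2<3/4$, the children of a frozen node have the same sign and absolute value at least $n+1/4$. In particular, $\mu_{-n}$ and $\mu_n$ are concentrated on the two constant labelings. The family will consist of $t=-n,-n+\delta,\dots,n$, with $\delta$ chosen below.

The nodes with leaves on both sides of the cut form a path from the root. Denote their values by $\bm y=(y_0,\dots,y_r)$, where $r<n$. This is a Markov chain with transition \eqref{eq:child}. Given $\bm y$, the labels on the two sides are independent. Let $\nu_{\bm y}$ be the conditional law of the left labels. Let $\tau$ be the first $s$ at which $y_s$ is frozen, or $r$ if there is none, and put $Q=\sum_{s\le\tau}1/v(y_s)$.

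\textit{Step 1: $\Pr(Q>Q_0)\le n^{-3}$.} Let $u(y)=4+n-|y|$. If $y$ is not frozen, then $u(y)\le2v(y)$ and its children have $u\ge1$. The function $\log u$ is concave, so for $s<\tau$ Jensen's inequality gives
\[
\E\left[\log u(y_{s+1})\mid y_s\right]\le\log u(y_s)-\frac{|y_s|}{n\,u(y_s)} .
\]
Summing, we get $\E\sum_{s<\tau}|y_s|/(n\,u(y_s))\le\log(n+4)$. We have $1/v\le4|y|/(nu)$ when $n/2\le|y|<n$, and $1/v\le2/n$ when $|y|<n/2$. Each term of $Q$ is also at most $1/2$. Hence $\E Q\le Q_1$, for every initial value and every $r<n$.

Markov's inequality now gives $\Pr(Q>2Q_1)\le1/2$. Restarting the chain each time the running sum exceeds $2Q_1$, we obtain $\Pr(Q>j(2Q_1+1))\le2^{-j}$, which proves the claim.

\textit{Step 2: nearby roots give nearby paths.} Drive two chains $\bm y$ and $\bm y'$, started at $t$ and $t+\delta$, by the same variables $\xi_s$. Their difference $\Delta_s=y_s'-y_s$ satisfies
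\[
\Delta_{s+1}=\Delta_s\,(1+1/n+b_s\xi_{s+1}),\qquad |b_s|\le\epsilon/\sqrt{v(y_s)},
\]
where $b_s$ is the difference quotient of $\epsilon\sqrt v$ between $y_s$ and $y_s'$. Thus $0<\Delta_s\le\delta\exp(1+M_s)$ with $M_s=\sum_{i<s}b_i\xi_{i+1}$.

By Hoeffding's lemma, $\exp\big(aM_s-\frac{a^2}2\sum_{i<s}b_i^2\big)$ is a supermartingale. Take $a=1/(\epsilon^2Q_0)=6\log n$. If $Q\le Q_0$ and $M_s\ge1$ for some $s\le\min(\tau+1,r)$, the supermartingale reaches $n^3$, which has probability at most $n^{-3}$. Outside an event of probability $2n^{-3}$, we therefore have
\begin{equation}
\label{eq:good}
Q\le Q_0\qquad\text{and}\qquad\Delta_s\le e^2\delta\quad\text{for } s\le\min(\tau+1,r).
\end{equation}
Assume $e^2\delta\le1/4$. If $\tau<r$, then $|y_{\tau+1}|\ge n+1/4$. On the event \eqref{eq:good}, the values $y_s$ and $y_s'$ are thus frozen with the same sign for all $s>\tau$.

\textit{Step 3: nearby paths give overlapping laws.} Let $h^2$ denote the squared Hellinger distance, normalized so that total variation is at most $\sqrt2\,h$. The square root of the density of $\xi$ is continuously differentiable with compact support. For a copy of $\xi$ with scale $\sigma$, the derivatives of the root density in location and in scale therefore have $L^2$ norm $O(1/\sigma)$. When $|y-y'|\le1$ we have $v(y')\ge v(y)/2$, so the laws \eqref{eq:child} for the parents $y$ and $y'$ satisfy
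\[
h^2\le C_1\,\frac{(y-y')^2}{\epsilon^2\,v(y)}
\]
with an absolute constant $C_1$.

Given the path, the left labels come from independent subtrees, at most one for each node of the path. For $s>\tau$, the labels of such a subtree are the same under $\bm y$ and $\bm y'$ on the event \eqref{eq:good}. The quantity $h^2$ is subadditive over products and does not increase under Markov kernels, so on that event
\[
h^2(\nu_{\bm y},\nu_{\bm y'})\le C_1e^4\delta^2Q_0/\epsilon^2 .
\]
Since $Q_0/\epsilon^2=O(\log^5n)$, we can choose $\delta$ of order $\log^{-5/2}n$ so that this is at most $1/8$ and $2n/\delta$ is an integer. The total variation distance is then at most $1/2$. This choice does not depend on the cut.

\textit{Step 4: telescoping.} Write $f_\pm$ for the values of $f$ on the constant labelings. Clip $f$ and $g$ to the interval with these end points, which does not increase $|f-g|$. Put
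\[
W_t=\E_{\mu_t}|f-g|,\qquad G(\bm y)=\E[g\mid\bm y],\qquad\omega(\bm y)=\int|f-G(\bm y)|\,{\rm d}\nu_{\bm y}.
\]
Conditional independence and Jensen's inequality give $\E\,\omega(\bm y)\le W_t$.

On the event \eqref{eq:good}, the minimum of the measures $\nu_{\bm y}$ and $\nu_{\bm y'}$ has mass at least $1/2$. Integrating the triangle inequality against it gives $|G(\bm y)-G(\bm y')|\le2\omega(\bm y)+2\omega(\bm y')$. Hence
\[
|\E_{\mu_t}g-\E_{\mu_{t+\delta}}g|\le2W_t+2W_{t+\delta}+2n^{-3}|f_+-f_-| .
\]
At the two ends of the family, $|\E_{\mu_{\pm n}}g-f_\pm|\le W_{\pm n}$. Summing over $t$, we find
\[
|f_+-f_-|\le4\sum_tW_t+\frac{4}{n^2\delta}\,|f_+-f_-| .
\]
The last coefficient is at most $1/2$ for large $n$, which proves the bound for $f$. Exchanging left and right proves it for $g$.

\section{Derivation of the bound per unit distance}
\label{app:plateau}

We prove part (ii) of Theorem~\ref{thm:plateau}. Run the transition on the potential $U'$ alone, with $(q_2,\dots,q_d)$ drawn from $e^{-U'}$. Let $X\in[0,\infty]$ be the length of the range of the first coordinates it visits. Put $\ell_j=L_j/4$ and $s_j=\E\min(X,\ell_j)$, with $s_{-1}=0$.

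Under $U_{L_j}$, the coordinate $q_1$ lies in the middle half of $[0,L_j]$ with a probability $\pi\in[1/4,1/2]$. A run from there agrees with the run on $U'$ until its range exceeds $\ell_j$. Hence $c(L_j)\ge s_j/4$.

Consider the test function $f=(\ell_j-|q_1-L_j/2|)_+$, which vanishes outside the middle half. Its variance is $\pi\ell_j^2/3-\pi^2\ell_j^2/4\ge5\pi\ell_j^2/24$. By reversibility, $\E(f(\q^*)-f(\q))^2$ is at most twice the contribution of the starting points in the middle half, and so at most $2\pi\,\E\min(X,\ell_j)^2$. Also
\[
\E\min(X,\ell_j)^2=\int_0^{\ell_j}2s\Pr(X>s)\,{\rm d}s\le2\sum_{i=0}^j\ell_i\,(s_i-s_{i-1}).
\]
Since $\gamma(L_0)>0$, these bounds force $s_0>0$. Together they give
\[
\theta\le\frac{L_j\gamma(L_j)}{c(L_j)}\le77\,\frac{\E\min(X,\ell_j)^2}{\ell_js_j}\le154\sum_{i=0}^j2^{i-j}\,\frac{s_i-s_{i-1}}{s_i}.
\]
Summing over $0\le j\le n$ yields $n\theta\le308\,\big(1+\log(s_n/s_0)\big)$. Thus $c(L_n)\ge\frac{s_0}{4e}\,e^{n\theta/308}$, and \eqref{eq:product} completes the proof.

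\end{document}
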